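\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,times}

\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\avg}[1]{\langle #1\rangle}
\newcommand{\Ree}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\intK}{\operatorname{int}\mathcal{K}}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}

\title{\LARGE\bf Exact Limits of Steady Wind Rejection for a Quadrotor UAV\\ with Bounded Thrust and Quadratic Drag}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\allowdisplaybreaks
\maketitle

\begin{abstract}
This paper determines the steady, uniform winds that a quadrotor with bounded rotor thrusts and isotropic quadratic drag can reject while following a constant-velocity command. Let the trim set consist of the air velocities at which steady flight is possible. It is shown that the ultimate bound of the position error can be made arbitrarily small if and only if the commanded air velocity lies in the trim set. It can be made finite if and only if that velocity lies in the trim set or in the interior of its convex hull. The two conditions differ exactly when the thrust-to-weight ratio $F$ belongs to $(1/2,1)\cup(1,1.0387\ldots)$. As $F$ decreases to one, the error can be kept bounded in horizontal winds up to order $(F-1)^{1/6}$, whereas hovering fails at order $(F-1)^{1/4}$. At the hover limit, the best ultimate bound jumps from zero to at least two thirds of the mass divided by the drag coefficient. The lower bounds hold for every controller, also with blade flapping and inflow. The matching flights are constructed for a known wind and for rotors without these two effects.
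\end{abstract}

\section{Introduction}

Outdoor tasks such as inspection and load transport ask a quadrotor unmanned aerial vehicle (UAV) to stay close to a commanded position in moving air. The thrust that opposes the wind comes from the same limited supply that carries the weight. It is therefore important to know which winds can be rejected by some controller, and how accurately.

Many controllers have been designed for flight in wind. In~\cite{Hua}, thrust-propelled vehicles are stabilized under aerodynamic forces. In~\cite{BL18}, Bisheban and Lee augment the geometric controller of~\cite{LLM} with adaptive neural networks, and they give a wind model with quadratic drag, rotor inflow and blade flapping. Their stability result has two parts: the errors are ultimately bounded, and the ultimate bound can be made as small as desired. It places no limit on the rotor thrusts. The sequel~\cite{BL21} remarks that the ultimate bound has to be traded against thrust. Saturated designs, such as the recent global controller of~\cite{Martins}, start from a command that is assumed to be feasible.

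Performance limits have been examined by flight tests in~\cite{Lopez}, and by time-optimal control in~\cite{Hehn}. In~\cite{Bollt}, the energy needed to cross a turbulent flow is bounded for a vehicle subject to thrust, weight and drag. These studies do not decide whether the position error can remain bounded once the wind is too strong for steady flight.

It is classical that unsteady motion may outperform steady motion. Periodic control reduces the fuel used in cruise~\cite{Gilbert,Speyer}, and experiments in~\cite{Tagliabue} show that hovering is not the cheapest way for a multicopter to loiter. Slow alternation between steady states produces their convex combinations, and cycles of finite frequency can in general do better still. Such cycles are detected locally by a frequency-domain test~\cite{Bittanti}, and they can be excluded globally when a suitable storage function is known~\cite{Angeli}. To our knowledge, the attainable mean velocities of a vehicle with bounded thrust and quadratic drag have not been determined.

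This paper determines them, and thereby finds how far each part of the result of~\cite{BL18} can be extended to bounded thrusts, by any controller. We consider a steady, uniform wind, a constant-velocity command, and the drag law of~\cite{BL18}. The main step shows that no maneuver, however aggressive, has a mean air velocity outside the convex hull of the steady ones. It uses occupation measures~\cite{Gaitsgory} and the usual expansion of the action of a gradient system~\cite{FW}. The new ingredient is that the problem, although not convex, admits Jensen's inequality on each level set of a certain potential. The converse uses the simplified rotor model of~\cite{BL18}, without flapping or inflow.

In short, the contribution is an exact classification of steady winds for this model into those that allow zero error, those that allow bounded but not arbitrarily small error, and those that allow no bounded error. We find all thrust-to-weight ratios for which the middle class occurs. For horizontal winds in that class, away from its outer edge, we find the best ultimate bound up to a constant factor.

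\section{Quadrotor Dynamics under Steady Wind}

\subsection{Quadrotor Dynamics}

Let $x,v\in\Ree^3$ be the position and the velocity in an inertial frame whose third axis $e_3$ points down. Let $R\in\mathsf{SO(3)}$ be the attitude and $\Omega\in\Ree^3$ the body angular velocity. With mass $m$ and inertia matrix $J$, the model of~\cite{BL18} reads
\begin{gather}
\dot x=v,\qquad m\dot v=mge_3+D+R\sum_{j=1}^4T_jd_j,\label{eq:trans}\\
\dot R=R\hat\Omega,\qquad J\dot\Omega+\Omega\times J\Omega=M,\label{eq:rot}
\end{gather}
where $\hat\Omega y=\Omega\times y$, $D$ is the drag, and $M$ is the resultant moment. The $j$-th rotor produces the thrust $T_j$ along the unit vector $d_j$. We impose the limits
\begin{equation}
0\le T_j\le T_{\max},\label{eq:limit}
\end{equation}
and call $F=4T_{\max}/(mg)$ the thrust-to-weight ratio.

Two rotor models appear in~\cite{BL18}. In the \emph{aerodynamic model}, $T_j$, $d_j$ and $M$ depend on the relative wind through inflow and flapping. In the \emph{simplified model}, $d_j=-e_3$ and the $T_j$ are the inputs. They determine the total thrust $f=\sum_jT_j$ and the moment $M$ through an invertible linear map, under which equal thrusts give $M=0$. Hence, for a constant $c_M$,
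\begin{equation}
|T_j-f/4|\le c_M\norm{M}.\label{eq:mixer}
\end{equation}

\subsection{Effects of Steady Wind}

For a constant wind velocity $v_w$, the drag in~\cite{BL18} is
\begin{equation}
D=-C_d\norm{v-v_w}(v-v_w),\qquad C_d>0.\label{eq:drag}
\end{equation}
We retain it with either rotor model. It depends on $v$ alone, so it is a disturbance of the kind that the position network of~\cite{BL18} is meant to cancel.

Let the command be $x_d(t)=x_d(0)+v_dt$, where $v_d=0$ corresponds to station keeping. We measure speed in units of the terminal speed $v_T=\sqrt{mg/C_d}$, time in units of $v_T/g$, and length in units of $m/C_d$. With the notation of Table~\ref{tab:not}, equation~\eqref{eq:trans} becomes
\begin{equation}
\dot\xi=q-p,\qquad \dot q=u-\nabla E(q),\qquad \norm{u}\le F,\label{eq:norm}
\end{equation}
where
\begin{equation}
E(q)=\tfrac13r^3+z,\qquad \nabla E(q)=n+rq.
\end{equation}
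The squared thrust needed to hold the air velocity $q$ is
\begin{equation}
H(q)=\norm{\nabla E(q)}^2=1+2rz+r^4.\label{eq:H}
\end{equation}

\begin{table}\centering
\caption{Notations}\label{tab:not}
\begin{tabular}{ll}\hline
Symbol & Meaning\\\hline
$n=-e_3$ & upward unit vector\\
$\xi=(C_d/m)(x-x_d)$ & position error\\
$q=(v-v_w)/v_T$ & air velocity\\
$p=(v_d-v_w)/v_T$ & commanded air velocity\\
$r=\norm{q}$, $z=n\cdot q$ & airspeed, climb rate in the air\\
$u=R\sum_jT_jd_j/(mg)$ & thrust vector\\\hline
\end{tabular}
\end{table}

\section{Limits of Wind Disturbance Rejection}

\subsection{Tracking Problem Formulation}

A \emph{flight} is a solution of \eqref{eq:trans}--\eqref{eq:limit} on $[0,\infty)$ with the drag~\eqref{eq:drag} and the simplified rotor model. The initial state and the measurable inputs are arbitrary. The best ultimate bound is
\begin{equation}
\cB(p)=\inf_{\text{flights}}\ \limsup_{t\to\infty}\norm{\xi(t)}\in[0,\infty].
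\end{equation}
A lower bound on $\cB$ applies to every controller, including one that knows the wind and chooses its own initial state. All lower bounds below are derived from~\eqref{eq:norm} alone. They therefore also hold for the aerodynamic rotor model, and under any disturbance moment, as long as $|T_j|\le T_{\max}$.

\subsection{Classification of Steady Winds}

Define the trim set and its convex hull by
\begin{equation}
\cS=\{q\in\Ree^3\,|\,H(q)\le F^2\},\qquad \cK=\operatorname{conv}\cS.
\end{equation}
Both are compact solids of revolution about the vertical axis. They govern accuracy and boundedness, respectively.

\begin{prop}\label{prop:main}
Let $F>0$ and $p\in\Ree^3$.
\begin{itemize}
\item[(i)] If $p\in\cS$, then $\cB(p)=0$. Otherwise
\begin{equation}
\cB(p)\ge\sqrt{H(p)-F^2}>0.\label{eq:floor}
\end{equation}
\item[(ii)] $\cB(p)<\infty$ if and only if $p\in\cS\cup\intK$.
\item[(iii)] The infimum over flights of $\liminf_{t\to\infty}\norm{\xi(t)}/t$ equals the distance from $p$ to $\cK$.
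\item[(iv)] If $p\in\intK$, there is a flight on which $(\xi,q,R,\Omega)$ is periodic. When the wind is known, a geometric controller makes this flight locally exponentially stable while respecting~\eqref{eq:limit}.
\end{itemize}
\end{prop}
\begin{proof}
See Appendix~\ref{app:main}, where the result is also extended to drag with an additional isotropic linear term.
\end{proof}

Thus the two conclusions of~\cite{BL18} separate on $\intK\setminus\cS$. There the error can be kept bounded, but no choice of gains, network or adaptive law brings the bound below~\eqref{eq:floor}. The next result states when this region is present.

\begin{prop}\label{prop:ratio}
The set $\intK\setminus\cS$ is nonempty if and only if $\frac12<F<1$ or $1<F<F_c$, where
\begin{equation}
F_c=\Big(\frac{162}{197-13\sqrt{13}}\Big)^{1/2}=1.0387\ldots
\end{equation}
For every other $F>0$, we have $\cK=\cS$.
\end{prop}
\begin{proof}
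See Appendix~\ref{app:ratio}.
\end{proof}

The vehicle simulated in~\cite{BL21} has $F\approx3.8$. For it, as for every vehicle with $F\ge F_c$, no maneuver extends the envelope beyond $\cS$, and the error grows at least linearly in time whenever $p\notin\cS$. The intermediate region concerns heavily loaded or weakened vehicles.

For example, let $\frac12<F<1$. Hovering in a vertical updraft requires an updraft speed of at least $\sqrt{1-F}$. On $\cS$, however,
\[
-z\ge\frac{1-F^2+r^4}{2r}\ge2\Big(\frac{1-F^2}{3}\Big)^{3/4},
\]
with equality on a horizontal circle where $r^4=(1-F^2)/3$. The center of that circle belongs to $\cK$, so the right side is the infimum of the updraft speeds that allow a bounded error. At $F=0.9$ the two speeds are about $0.32$ and $0.25$.

\subsection{Ultimate Bound in Horizontal Wind}

Suppose now that $F>1$ and that $p$ is horizontal, with $\norm{p}=W$. This covers station keeping in a horizontal wind of speed $Wv_T$. Put
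\begin{equation}
\eta=F-1,\qquad W_s=(F^2-1)^{1/4},
\end{equation}
and let $W_b$ be the largest $W$ for which $p\in\cK$. By Proposition~\ref{prop:main}, $\cB(p)$ is zero for $W\le W_s$, positive and finite for $W_s<W<W_b$, and infinite otherwise.

\begin{prop}\label{prop:level}
Let $F>1$ and let $p$ be horizontal.
\begin{itemize}
\item[(i)] If $F\le2$, then
\begin{equation}
\tfrac23\eta^{1/6}\le W_b\le\tfrac23\eta^{1/6}+\eta^{1/3}.\label{eq:Wb}
\end{equation}
In particular, $W_b/W_s\to\infty$ as $F\downarrow1$.
\item[(ii)] If $W>W_s$, then $\cB(p)\ge\frac23(W/W_s)^4$.
\item[(iii)] For each $\lambda\in(0,\frac23)$ there is a constant $C$ such that $\cB(p)\le C(W/W_s)^4$ whenever $W_s<W\le\lambda\eta^{1/6}$. The constant may depend on $\lambda$ and on the vehicle, but not on $W$ or $T_{\max}$.
\end{itemize}
\end{prop}
\begin{proof}
See Appendix~\ref{app:level}.
\end{proof}

The flights in (iii) alternate between two phases. The vehicle first drifts with the wind, so that it can climb against little drag. It then spends the height in a fast, shallow dive upwind. The gain in~\eqref{eq:Wb} is large only when $F$ is very close to one.

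By (ii), accuracy in horizontal wind is lost abruptly: in physical units, the best ultimate bound is either zero or at least $\frac23m/C_d$. For the values $m=0.755\,\mathrm{kg}$ and $C_d=0.01\,\mathrm{kg/m}$ of~\cite{BL21}, this length exceeds $50\,\mathrm{m}$.

\appendix

\subsection{Identities}

We first collect the properties of $E$ and $H$ used in the proofs. Squaring $u=\dot q+\nabla E(q)$ gives
\begin{equation}
\norm{u}^2=H(q)+2\nabla E(q)\cdot\dot q+\norm{\dot q}^2.\label{eq:action}
\end{equation}

The function $E$ is convex, and $\nabla E$ is a homeomorphism of $\Ree^3$ that vanishes only at $-n$. Write $\phi(q)=rq$. This map is $C^1$. For $q\ne0$, $d\in\Ree^3$ and $d_\parallel=q\cdot d/r$,
\begin{align}
\phi'(q)d&=rd+d_\parallel q,\label{eq:D1}\\
\phi''(q)[d,d]&=2d_\parallel d+(\norm{d}^2-d_\parallel^2)\,q/r.\label{eq:D2}
\end{align}
For a unit vector $d$, the norm of~\eqref{eq:D2} is at most $2|d_\parallel|+1-d_\parallel^2\le2$. Hence $\phi'$ is Lipschitz, and $2rz=2n\cdot\phi(q)$ differs from its linearization at any point $q_0$ by at most $2\norm{q-q_0}^2$. With $r_0=\norm{q_0}$, we also have
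\begin{align*}
r^4&\ge r_0^4+2r_0^2(r^2-r_0^2)\\
&=r_0^4+4r_0^2q_0\cdot(q-q_0)+2r_0^2\norm{q-q_0}^2.
\end{align*}
Therefore, for all $q,q_0\in\Ree^3$,
\begin{align}
H(q)\ge{}&H(q_0)+\nabla H(q_0)\cdot(q-q_0)\nonumber\\
&+2(r_0^2-1)\norm{q-q_0}^2.\label{eq:tangent}
\end{align}

At low airspeed $H$ is not convex. The following lemma takes the place of convexity.

\begin{lem}\label{lem:jensen}
Let $\nu$ be a probability measure on a level set of $E$, and let $\ell\in\Ree^3$ satisfy $\ell\cdot n\ge0$. There is a point $q^*$ with
\[
H(q^*)\le\int H\,d\nu,\qquad \ell\cdot q^*\ge\int\ell\cdot q\,d\nu.
\]
If $z\le z_{\max}$ holds $\nu$-almost everywhere, then $n\cdot q^*\le z_{\max}$.
\end{lem}
\begin{proof}
On $\{E=E_0\}$, the airspeed ranges over
\[
I=\{r\ge0\,|\,r^3/3-r\le E_0\le r^3/3+r\}.
\]
This is a compact interval, because the left expression is convex and the right one is increasing. The climb rate, the horizontal speed $h$, and $H$ are functions of $r\in I$:
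\[
z=E_0-\frac{r^3}{3},\quad h=\sqrt{r^2-z^2},\quad H=1+2E_0r+\frac{r^4}{3}.
\]
Thus $z$ is concave and decreasing, and $H$ is convex.

In the interior of $I$ we have $h>0$. Differentiating $h^2=r^2-z^2$ twice gives
\begin{align}
h^3h''&=-(z-rz')^2-zz''h^2\label{eq:hpp}\\
&=-(z+r^3)^2+2rzh^2.\nonumber
\end{align}
For $z\le0$, both terms are nonpositive. For $z>0$, we have $(z+r^3)^2\ge4zr^3\ge2rzh^2$. So $h$ is concave on $I$.

Let $\alpha\ge0$ be the length of the horizontal part of $\ell$. Then $\ell\cdot q\le\alpha h(r)+(\ell\cdot n)z(r)$, and the right side is concave in $r$. Choose $q^*$ on the level set with $\norm{q^*}=\int r\,d\nu$, and with its horizontal part directed so that this inequality is an equality. Jensen's inequality gives the first two claims. The last follows from the monotonicity of $z(r)$.
\end{proof}

\subsection{Averaged Position Dynamics}\label{app:avg}

Consider any solution of~\eqref{eq:norm}. Since $q\cdot\dot q\le r(F+1-r^2)$, both $q$ and $\dot q$ are bounded. Every sequence $t_k\to\infty$ therefore has a subsequence along which the distribution of $(q(t),\dot q(t))$, for $t$ uniform in $[0,t_k]$, converges weakly. The limit $\mu$ is a compactly supported probability measure on pairs $(q,y)$. Denote its expectation by $\avg{\cdot}$. Along the subsequence,
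\begin{equation}
\avg{q}=p+\lim_k\xi(t_k)/t_k.\label{eq:mean}
\end{equation}

For continuous $\psi$, the product $\psi(E)\nabla E\cdot\dot q$ is the time derivative of a bounded function. Hence $\avg{\psi(E)\nabla E\cdot y}=0$ for all such $\psi$, and the conditional mean of $\nabla E\cdot y$ given $E$ is zero. Moreover, $\norm{y+\nabla E(q)}\le F$ on the support of $\mu$. Expanding the square as in~\eqref{eq:action}, we obtain, almost surely,
\begin{equation}
\avg{H\,|\,E}+\avg{\norm{y}^2\,|\,E}\le F^2.\label{eq:cond}
\end{equation}
In particular,
\begin{equation}
\avg{H}+Y^2\le F^2,\qquad Y=\avg{\norm{y}^2}^{1/2}.\label{eq:uncond}
\end{equation}

Suppose in addition that $\limsup\norm{\xi}\le\varepsilon<\infty$. Averaging the identity $\norm{q-p}^2=\frac{d}{dt}[\xi\cdot(q-p)]-\xi\cdot\dot q$ and using the Cauchy--Schwarz inequality then gives
\begin{equation}
\avg{q}=p,\qquad \avg{\norm{q-p}^2}\le\varepsilon Y.\label{eq:interp}
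\end{equation}

\begin{lem}\label{lem:hull}
For every solution of~\eqref{eq:norm} and every limit $\mu$, we have $\avg{q}\in\cK$. If $\avg{q}\in\partial\cK$, then $Y=0$.
\end{lem}
\begin{proof}
Fix $\ell\ne0$ and let $\sigma=\max_{q\in\cS}\ell\cdot q$. It suffices to show that $\ell\cdot\avg{q}\le\sigma$, with strict inequality if $Y>0$.

First let $\ell\cdot n\ge0$. Apply Lemma~\ref{lem:jensen} to the conditional distribution of $q$ given $E$. By~\eqref{eq:cond}, for almost every level there is a point $q^*$ with
\begin{equation}
H(q^*)\le F^2-\avg{\norm{y}^2\,|\,E},\quad \ell\cdot q^*\ge\avg{\ell\cdot q\,|\,E}.\label{eq:qstar}
\end{equation}
Thus $q^*\in\cS$ and $\avg{\ell\cdot q\,|\,E}\le\sigma$. If $\avg{\norm{y}^2\,|\,E}>0$, then $q^*$ is interior to $\cS$, and this inequality is strict. Averaging over the levels proves the claim.

Next let $\ell\cdot n<0$, and let $q_0$ maximize $\ell\cdot q$ on $\cS$. Then $H(q_0)=F^2$. Since $-n\in\cS$, we have $\sigma>0$ and so $q_0\ne0$. By~\eqref{eq:D1}, $\nabla H(q_0)=2\phi'(q_0)\nabla E(q_0)\ne0$, and therefore $\nabla H(q_0)=k\ell$ for some $k>0$. With $z_0=n\cdot q_0$, the vertical component of this equation yields
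\[
0>2r_0+2z_0^2/r_0+4r_0^2z_0\ge4|z_0|(1-r_0^2).
\]
Hence $r_0>1$. Now \eqref{eq:tangent} and \eqref{eq:uncond} give
\[
F^2-Y^2\ge\avg{H}\ge F^2+k(\ell\cdot\avg{q}-\sigma),
\]
which proves the claim in this case as well.
\end{proof}

\subsection{Attitude Dynamics and Feedback}\label{app:att}

Here a solution of~\eqref{eq:norm} is lifted to the rigid body with the simplified rotor model. Fix a unit vector $b_{1d}$. For $u\times b_{1d}\ne0$, define as in~\cite{LLM}
\begin{gather*}
\mathcal R(u)=[b_2\times b_3,\ b_2,\ b_3],\\
b_3=-\frac{u}{\norm{u}},\qquad b_2=\frac{b_3\times b_{1d}}{\norm{b_3\times b_{1d}}}.
\end{gather*}
Let $q(t)$ be smooth and periodic with mean $p$, so that $\xi$ is periodic. The thrust $u=\dot q+\nabla E(q)$ has a Lipschitz derivative. Suppose that $\norm{u\times b_{1d}}\ge\delta>0$ at all times. Set $R=\mathcal R(u)$ and $f=mg\norm{u}$, and let \eqref{eq:rot} define $\Omega$ and $M$. Then \eqref{eq:trans} holds. The first two derivatives of $\mathcal R$ are bounded on $\{\norm{u\times b_{1d}}\ge\delta\}$, so~\eqref{eq:mixer} gives
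\begin{equation}
\Big|\frac{4T_j}{mg}-\norm{u}\Big|\le C_\delta(\norm{\ddot u}+\norm{\dot u}^2)\label{eq:rotor}
\end{equation}
almost everywhere, where $C_\delta$ does not depend on $T_{\max}$.

Suppose that these $T_j$ stay in a compact subset of $(0,T_{\max})$. We show that the resulting flight, now marked by a bar, can be stabilized. Put $\tilde\xi=\xi-\bar\xi$, $\tilde q=q-\bar q$, and
\begin{gather*}
A=\bar u-\tilde\xi-\tilde q,\qquad R_c=\mathcal R(A),\qquad \hat\Omega_c=R_c^T\dot R_c,\\
\hat e_R=\tfrac12(R_c^TR-R^TR_c),\qquad e_\Omega=\Omega-R^TR_c\Omega_c.
\end{gather*}
Apply the controller of~\cite{LLM}, with gains $k_R,k_\Omega>0$ and with attitude derivatives taken in physical time:
\begin{align*}
f&=-mg\,A\cdot Re_3,\\
M&=-k_Re_R-k_\Omega e_\Omega+\Omega\times J\Omega\\
&\quad-J(\hat\Omega R^TR_c\Omega_c-R^TR_c\dot\Omega_c).
\end{align*}
Since $u=(A\cdot Re_3)Re_3$ and the wind is known, \eqref{eq:norm} expresses $\dot A$ and $\ddot A$ in terms of time and state, without $M$. Near the flight, the feedback is Lipschitz in the state, uniformly in time. On the flight, it reproduces the nominal inputs.

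The attitude error $Q=R_c^TR$ obeys the autonomous equations
\[
\dot Q=Q\hat e_\Omega,\qquad J\dot e_\Omega=-k_Re_R-k_\Omega e_\Omega.
\]
Their linearization at $(I,0)$ is a damped oscillator, so they are locally exponentially stable. Also $\norm{u-A}=O(\norm{Q-I})$. The position error obeys
\[
\dot{\tilde q}=-\tilde\xi-\tilde q-[\nabla E(q)-\nabla E(\bar q)]+(u-A).
\]
The map $\nabla E$ is monotone, with a local Lipschitz constant $L$. For $\mathcal V=\frac12\|\tilde\xi\|^2+\frac12\norm{\tilde q}^2+c\,\tilde\xi\cdot\tilde q$, it follows that
\begin{align*}
\dot{\mathcal V}\le{}&-c\|\tilde\xi\|^2-(1-c)\norm{\tilde q}^2+c(1+L)\|\tilde\xi\|\norm{\tilde q}\\
&+(\norm{\tilde q}+c\|\tilde\xi\|)\norm{u-A}.
\end{align*}
For small $c>0$, $\mathcal V$ is positive definite and the first line is negative definite. Hence the cascade is locally exponentially stable. For small initial errors, the rotor thrusts stay uniformly close to their nominal values, and so satisfy~\eqref{eq:limit}.

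\subsection{Proof of Proposition~\ref{prop:main}}\label{app:main}

\emph{Part (i).} If $p\in\cS$, a constant attitude and four equal thrusts produce $u=\nabla E(p)$, and $\xi\equiv0$ is possible. For any $p$, suppose that $\limsup\norm{\xi}\le\varepsilon$. Using \eqref{eq:uncond}, \eqref{eq:tangent} with $q_0=p$, and \eqref{eq:interp},
\[
F^2\ge\avg{H}+Y^2\ge H(p)-2\varepsilon Y+Y^2\ge H(p)-\varepsilon^2.
\]

\emph{Part (iv).} The set $\mathcal O=\{0<H<F^2\}$ is the preimage of a punctured ball under the homeomorphism $\nabla E$. It is therefore open, connected and dense in $\cS$. Its convex hull is open and has closure $\cK$, so it equals $\intK$. Write $p=\sum_i\lambda_iq_i$ as a convex combination of points $q_i\in\mathcal O$.

We use the loop construction of convex integration~\cite{Gromov}. Take a smooth loop in $\mathcal O$ through all the $q_i$. It has a positive distance from the complement of $\mathcal O$. Reparametrize it smoothly with period one, so that it rests at each $q_i$ for nearly the fraction $\lambda_i$ of the period. Its mean is then as close to $p$ as we wish. A small translation gives a smooth loop $\gamma$ in $\mathcal O$ with mean exactly $p$.

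The directions of $\pm\nabla E(\gamma)$ trace two $C^1$ curves, which cannot cover the sphere. Choose $b_{1d}$ off these curves, and let $q(t)=\gamma(t/\tau)$. As $\tau\to\infty$, the quantities $u-\nabla E(q)$, $\dot u$ and $\ddot u$ tend to zero uniformly. By~\eqref{eq:rotor}, the rotor thrusts lie in a compact subset of $(0,T_{\max})$ for large $\tau$. Appendix~\ref{app:att} now gives (iv).

\emph{Part (ii).} Sufficiency follows from (i) and (iv). Conversely, let $\xi$ be bounded. Lemma~\ref{lem:hull} gives $p=\avg{q}\in\cK$. If $p\in\partial\cK$, then $Y=0$, so $q=p$ holds $\mu$-almost surely by~\eqref{eq:interp}. Then \eqref{eq:uncond} gives $p\in\cS$.

\emph{Part (iii).} By \eqref{eq:mean} and Lemma~\ref{lem:hull}, every limit point of $p+\xi(t)/t$ lies in $\cK$. This is the lower bound. For any $p'\in\intK$, the flight constructed in (iv) for $p'$ has $\xi(t)/t\to p'-p$. Since $\intK$ is dense in $\cK$, the bound is sharp.

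\emph{Additional linear drag.} Let the normalized drag be $-(b+r)q$ with $b\ge0$. Take $E=br^2/2+r^3/3+z$, and define $H$, $\cS$ and $\cK$ from this $E$. Then
\[
H=1+2(b+r)z+\chi(r^2),\qquad \chi(s)=s(b+\sqrt s)^2,
\]
where $\chi$ is convex and increasing. Three computations change.
\begin{itemize}
\item The last coefficient in~\eqref{eq:tangent} becomes $\chi'(r_0^2)-2\ge-2$.
\item In Lemma~\ref{lem:jensen}, $H=1+(b+r)(2E_0+r^3/3)$ is still convex. For $z>0$, \eqref{eq:hpp} is still nonpositive, because $(z-rz')^2\ge4zr^2(b+r)\ge z(b+2r)h^2$.
\item In Lemma~\ref{lem:hull}, $n\cdot\nabla H(q_0)=2b+2r_0+2z_0^2/r_0+2z_0\chi'(r_0^2)$ is negative only if $\chi'(r_0^2)>2$.
\end{itemize}
The zero of $\nabla E$ remains on the downward axis and takes the role of $-n$. The rest of the proof is unchanged.

\subsection{Proof of Proposition~\ref{prop:ratio}}\label{app:ratio}

Since $\cS$ is closed and $\intK$ is dense in $\cK$, the set $\intK\setminus\cS$ is empty exactly when $\cS$ is convex. For $F=1$, the set $\cS=\{r^3+2z\le0\}$ is convex.

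Let $F\ne1$. A solid of revolution is convex exactly when its section by a plane through the axis is convex. This section of $\cS$ is a topological disc. Its boundary $\{H=F^2\}$ avoids the origin and is a regular smooth curve. The section is therefore convex exactly when $H''[d,d]\ge0$ for the tangent vector $d$ at every boundary point.

At such a point, use an orthonormal basis of the plane whose first vector is $q/r$. Write $\nabla E=F(c,s)$ with $c^2+s^2=1$. By \eqref{eq:D1} and \eqref{eq:D2}, the vector $d=(-s,2c)$ is tangent, and
\[
\phi'd=2r(-s,c),\qquad \phi''[d,d]=(2s^2+4c^2,\,-4sc).
\]
Put $\zeta=z/r$ and $\kappa=1-F^{-2}$. The two components of $\nabla E=n+rq$ give
\begin{equation}
r^2=Fc-\zeta>0,\qquad \zeta^2=F^2(c^2-\kappa).\label{eq:pairs}
\end{equation}
Conversely, every pair $(c,\zeta)$ with $|c|\le1$ that satisfies~\eqref{eq:pairs} defines a boundary point. Since $\frac12H''[d,d]=\norm{\phi'd}^2+\nabla E\cdot\phi''[d,d]$, we find
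\begin{equation}
\tfrac14H''[d,d]=Fc(3c^2+1)-2\zeta.\label{eq:curv}
\end{equation}
The squares of the two terms compare as
\begin{gather*}
[Fc(3c^2+1)]^2-4\zeta^2=F^2[4\kappa-P(c^2)],\\
P(w)=3w-6w^2-9w^3.
\end{gather*}
The polynomial $P$ is concave on $[0,1]$. Its minimum there is $P(1)=-12$. Its maximum is $(26\sqrt{13}-70)/81$, attained at $w=(\sqrt{13}-2)/9$.

If $F>1$, then \eqref{eq:pairs} allows exactly $c\in[\sqrt\kappa,1]$, with either sign of $\zeta$. So \eqref{eq:curv} is everywhere nonnegative exactly when $P\le4\kappa$ on $[\kappa,1]$. This inequality is automatic on $[0,\kappa]$, as $P(w)\le3w$. Convexity is thus equivalent to $4\kappa\ge(26\sqrt{13}-70)/81$, that is, to $F\ge F_c$.

If $F<1$, then \eqref{eq:pairs} forces $\zeta<0$ and allows every $c\in[-1,1]$. So \eqref{eq:curv} is everywhere nonnegative exactly when $P\ge4\kappa$ on $[0,1]$. This means $\kappa\le-3$, that is, $F\le\frac12$.

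\subsection{Proof of Proposition~\ref{prop:level}}\label{app:level}

Note that $W_s^4=2\eta+\eta^2$.

\emph{Part (ii).} We show that a small error limits the climb rate, while a bounded error requires a fast climb. Suppose that $\norm{\xi(t)}\le\varepsilon$ for $t\ge t_0$. For $t_0\le s\le t$,
\[
\int_s^tr\ge\Big\|\int_s^tq\Big\|\ge\max\{0,\,W(t-s)-2\varepsilon\}.
\]
The vertical component of~\eqref{eq:norm} gives $\dot z\le\eta-rz$. By variation of constants,
\begin{align*}
\limsup_{t\to\infty}z&\le\eta\int_0^\infty e^{-\max\{0,\,Ws-2\varepsilon\}}\,ds\\
&=\frac{\eta(1+2\varepsilon)}{W}\equiv z_{\max}.
\end{align*}
Hence any limit $\mu$ from Appendix~\ref{app:avg} is supported in $\{z\le z_{\max}\}$.

Take $\ell=n+2Wp$, so that $\avg{\ell\cdot q}=\ell\cdot p=2W^3$. On a set of levels of positive probability, $\avg{\ell\cdot q\,|\,E}\ge2W^3$. By \eqref{eq:qstar} and the last claim of Lemma~\ref{lem:jensen}, there is a point $q^*\in\cS$ with $\ell\cdot q^*\ge2W^3$ and $z^*=n\cdot q^*\le z_{\max}$.

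Write $\norm{q^*}=\rho W$. The inequality $\ell\cdot q^*\ge2W^3$ gives $z^*\ge2W^3(1-\rho)$. Since $H(q^*)-1\le W_s^4<W^4$, it follows that $4\rho(1-\rho)+\rho^4<1$. This factors as
\[
(1-\rho)^2(\rho^2+2\rho-1)<0.
\]
Thus $\rho<\sqrt2-1$, and $z_{\max}>(4-2\sqrt2)W^3$. Using $\eta\le W_s^4/2$ and $W>W_s$, we conclude that
\[
\varepsilon>(4-2\sqrt2)\frac{W^4}{W_s^4}-\frac12>\Big(\frac72-2\sqrt2\Big)\frac{W^4}{W_s^4}.
\]
The last coefficient exceeds $\frac23$.

\emph{Part (iii).} The hypothesis gives $2\eta<W^4\le(\frac23)^4\eta^{2/3}$. Hence $\eta<10^{-3}$ and $W<1$. Fix $k\in(\frac32,\frac1\lambda)$. Let $\Gamma$ be the planar path made of two segments, with successive vertices
\[
(0,k^3),\qquad(0,-k^3/2),\qquad(k,-k^3/2).
\]
Since $2k/3>1$, the point $(1,0)$ is interior to the triangle with these vertices. There is thus a smooth curve $(X,Z)$ on $\Gamma$ with period one and mean $(1,0)$. To obtain it, traverse $\Gamma$ back and forth in a short time, with all derivatives vanishing at the vertices, and choose the three resting times to fix the mean. This curve depends only on $\lambda$. For $K\ge1$, define
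\[
q(t)=X(t/\tau)\,p+W^3Z(t/\tau)\,n,\qquad \tau=KW^3/\eta.
\]
The mean of $q$ is $p$.

We first bound the steady part of the thrust. Put $\omega=kW$ and $\vartheta=1-(k\lambda)^6>0$, so that $\omega^6\le(1-\vartheta)\eta$. On the vertical segment, $\norm{\nabla E}=1+z|z|\le1+\omega^6$. On the horizontal segment, $z=-\omega^3/2$ and $r\le\omega(1+\omega^4/8)$, so
\[
H-1=r(r^3-\omega^3)\le\tfrac98\big[(\tfrac98)^3-1\big]\omega^8\le\omega^6.
\]
In both cases, $\norm{\nabla E(q)}\le F-\vartheta\eta$.

Next we bound the unsteady part. Below, $C$ denotes constants that are independent of $K$, $W$ and $\eta$. The $j$-th derivative of $q$ has norm at most $CW/\tau^j$ for $0\le j\le3$. Also $W\tau\ge1$ and $W^2/\tau^2\le\eta/K^2$. Together with \eqref{eq:D1} and \eqref{eq:D2}, these give
\begin{gather*}
|\nabla E\cdot\dot q|=|\dot z+r\,q\cdot\dot q|\le CW^3/\tau=C\eta/K,\\
\norm{\dot q}^2+\norm{\dot u}^2+\norm{\ddot u}\le CW^2/\tau^2\le C\eta/K^2.
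\end{gather*}
By~\eqref{eq:action}, $\norm{u}\le F-\vartheta\eta/2$ when $K$ is large. Since $r^2\le\omega^2+\omega^6<\frac14$, we also have $\norm{u-n}\le r^2+\norm{\dot q}\le\frac12$ for large $K$. So \eqref{eq:rotor} applies with $b_{1d}=e_1$ and $\delta=\frac12$, and its right side is at most $C\eta/K^2$.

Consequently one value of $K$, independent of $W$ and $\eta$, gives a flight that satisfies~\eqref{eq:limit}. Taking $\xi(0)=0$, the error is periodic, and
\[
\norm{\xi}\le CW\tau=CKW^4/\eta\le3CK(W/W_s)^4.
\]

\emph{Part (i).} Every $W<\frac23\eta^{1/6}$ allows a bounded error, either because $W\le W_s$ or by part (iii). Proposition~\ref{prop:main} then gives the lower bound in~\eqref{eq:Wb}.

For the upper bound, put $\beta=\eta^{1/6}$, so that $F^2-1\le3\beta^6$. Let $q\in\cS$. From $1+rz=n\cdot\nabla E\le F$ and $|z|\le r$, we get $z\le\beta^3$. If $r\le\beta^2$, this gives
\begin{equation}
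z+\tfrac32\beta^2r\le\beta^3+\tfrac32\beta^4.\label{eq:support}
\end{equation}
If $r>\beta^2$, then \eqref{eq:H} gives $z\le\frac32\beta^4-\frac12r^3$. Since $\frac32\beta^2r-\frac12r^3\le\beta^3$, inequality~\eqref{eq:support} holds again. Its left side is convex in $q$, so it holds on all of $\cK$. Setting $z=0$ and $r=W_b$ yields $W_b\le\frac23\beta+\beta^2$.

\end{document}
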